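\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\gap}{\mathcal{E}}

\begin{document}

\title{Posterior Sampling for Mean Field Games Pays One Exponential per Round of Best Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agarwal, Aggarwal, Ghosh and Tiwari proposed that each agent of an action coupled mean field game run posterior sampling on its own observations, and asked how fast the population reaches a mean field equilibrium (MFE). We show that the answer is a tower of exponentials. If an episodic game is solved by $d$ rounds of an elimination procedure, then a large population converges almost surely, and the number of episodes it spends away from equilibrium is at most a $d$-fold exponential. This covers every two-technology adoption game with a unique MFE, where $d$ is the number of rounds needed by best response iteration. One exponential per round is optimal. For every $\epsilon>0$ there are such games, with $O(d)$ states and constant payoff gaps, in which the regret is linear up to a time that is a tower of height $\lfloor(1-\epsilon)d\rfloor$. This holds with high probability, for the uniform prior, for all large populations, and for all nearby games. We also give an adoption game with twenty types in which the population never converges.
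\end{abstract}

\section{Introduction}
Many systems consist of a large number of agents who learn at the same time. Firms choose security products, households schedule their consumption, and users choose between platforms. The outcome of each decision depends on the distribution of the decisions of the others, which the agent often cannot see. The simplest course for such an agent is to run a good single-agent reinforcement learning algorithm on its own data. One hopes that in a large population the environment settles quickly, and that the agents arrive at a mean field equilibrium (MFE).

Agarwal, Aggarwal, Ghosh and Tiwari \cite{source} studied this idea for posterior sampling \cite{osband}. In their algorithm, each agent samples a Markov decision process (MDP) from its posterior in every episode and plays an optimal oblivious policy for the sample. They state that the population converges to an MFE, and leave the rate of convergence and regret bounds open. Their argument takes the convergence of the action distribution from Adlakha and Johari \cite{aj}. That result concerns games with complementarities played by agents who know the model, so it does not apply to agents who are still learning.

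Later guarantees for learning in mean field games use algorithms designed for the purpose. They rely on contraction \cite{guo,yardim1}, monotonicity \cite{yardim2}, complementarities \cite{lee}, or common exploration phases \cite{yongacoglu}. For posterior sampling in games, there are positive results for two independent players under a condition on the payoffs \cite{xiong}, for zero-sum games in which both players use one posterior draw \cite{abe}, and for a class of stochastic games \cite{cohen}. It is also known that an informed opponent can force linear regret \cite{odonoghue}. None of these results gives the rate of the algorithm of \cite{source}.

In this paper, we determine that rate for games solvable by iterated elimination. Theorem \ref{thm:upper} shows, for episodic games with unknown transitions, that each round of elimination costs at most one exponential. Theorem \ref{thm:lower} shows that this cost is really paid, even in one-step games with two actions per state, strategic complementarities and a unique strict equilibrium. Best response iteration solves these games in $d$ rounds, while posterior sampling needs a tower of height nearly $d$. Theorem \ref{thm:cycle} shows that complementarities alone do not give convergence. Thus Theorem 1 of \cite{source} cannot hold without an assumption on the game.

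The lower bounds that we know of for standard learning dynamics in games are much smaller. Wu, Xu and Yao \cite{wu} showed that dual averaging can need exponentially many rounds in a dominance solvable game. Anagnostides et al.\ \cite{anagnostides} proved exponential and doubly exponential lower bounds in potential games. Our lower bound exceeds every fixed number of exponentials, and it comes with an upper bound of asymptotically the same height.

Several ingredients come from earlier work. Our elimination procedure is an MDP version of the iterated removal of overwhelmed actions of Friedman and Shenker \cite{friedman}. Qualitative descriptions of the limits of misspecified learning, including by iterated elimination, appear in \cite{esponda,frick}. We charge mistakes to exploration in the spirit of Agrawal and Goyal \cite{goyal}. Finally, it is known that an outside adversary who corrupts a few rewards can make a bandit algorithm abandon its best arm for a very long time \cite{jun,xu}.

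The main new idea is that a population can do this to itself, repeatedly and without an adversary. When some groups of agents recover from misleading data, their recovery misleads the next group, and the amount of misleading data is proportional to all the time that has elapsed.

\section{Background}
\subsection{Stochastic Game}
There are $n\ge2$ agents, who play episodes $k=1,2,\dots$ of $\tau$ steps. We include the step in the state, so the finite state space is a disjoint union $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_{\tau+1}$. The finite set of actions feasible at $s$ is $\mathcal A(s)$, and $\mathcal A=\bigcup_s\mathcal A(s)$. We write $S=|\mathcal S|$ and $A=|\mathcal A|$. All norms are $\ell_1$ norms, and $\exp^{(d)}$ is the $d$-fold iterate of $\exp$.

A \emph{row} is a pair $e=(s,a)$ with $s\in\mathcal S_h$, $h\le\tau$ and $a\in\mathcal A(s)$. In each episode, the agents draw independent initial states from a distribution $\rho$ on $\mathcal S_1$. Let $\alpha_{-i,h}$ be the empirical distribution of the actions taken at step $h$ by the agents other than $i$. If agent $i$ is at row $e$, it moves to a state $s'\in\mathcal S_{h+1}$ with law $p_e(\alpha_{-i,h})$ and receives $r(e,s')\in[0,1]$. The moves of different agents are conditionally independent. The function $r$ is known and may include a discount factor. The kernel $p$ is unknown.

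We assume that $\|p_e(\alpha)-p_e(\alpha')\|\le\Lambda\|\alpha-\alpha'\|$. We also assume that, at steps $h<\tau$, the support of $p_e(\alpha)$ does not depend on $\alpha$. Let $\lambda>0$ be a lower bound on the positive entries of these vectors and of $\rho$, and put
\[
\Gamma=\big((1+\Lambda)/\lambda\big)^{\tau}.
\]
An \emph{oblivious policy} $\pi$ assigns a feasible action to each nonterminal state. Whatever the others do, an agent using $\pi$ visits a given row with probability either zero or at least $\lambda^\tau$. In the second case we say that $\pi$ \emph{reaches} the row.

\subsection{Problem Formulation}
A \emph{model} $q=(q_e)$ assigns a next-state distribution to each row. Let $V_q^\pi$ be the expected total reward of $\pi$ in the MDP $q$ started from $\rho$, and let $V_q^*=\max_\pi V^\pi_q$. The usual telescoping identity gives, for any two models $\theta$ and $q$,
\begin{equation}\label{eq:sim}
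|V^\pi_\theta-V^\pi_q|\le\tau^2\max_e\|\theta_e-q_e\|,
\end{equation}
where the maximum is over the rows that $\pi$ visits with positive probability under $q$.

Let $\nu$ be a distribution over policies. It determines, forward in $h$, action distributions $\alpha_h^\nu$ and a model $p^\nu$. Here $p_e^\nu=p_e(\alpha_h^\nu)$ for rows of step $h$, and $\alpha_h^\nu$ is the law of the action at step $h$ when $\pi\sim\nu$ is run in $p^\nu$. Both are continuous in $\nu$.

\begin{definition}
The equilibrium gap of $\nu$ is $\gap(\nu)=V^*_{p^\nu}-\sum_\pi\nu(\pi)V^\pi_{p^\nu}$. We call $\nu$ an MFE if $\gap(\nu)=0$.
\end{definition}

An agent collects its data on different rows at different times. Each of its estimates may therefore reflect a different mixture of past populations. This suggests the following procedure. Let $\Pi_0$ be the set of all policies, and put
\[
\K_j=\prod_e\operatorname{conv}\{p_e^\nu:\nu(\Pi_j)=1\},\qquad
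\Pi_{j+1}=\{\pi: V_q^\pi=V_q^*\text{ for some }q\in\K_j\}.
\]
By induction, the sets $\Pi_j$ are nonempty and decreasing, and every MFE is supported on each of them. There are finitely many policies and each $\K_j$ is compact. Hence there is a margin $\Delta\in(0,1]$ such that $V_q^*-V_q^\pi\ge\Delta$ for all $j$, all $q\in\K_j$ and all $\pi\notin\Pi_{j+1}$.

\begin{definition}
A game is $d$-solvable if all policies in $\Pi_d$ reach the same rows.
\end{definition}

In a $d$-solvable game, all distributions on $\Pi_d$ have the same action distributions, model and value. Since $\emptyset\ne\Pi_{d+1}\subseteq\Pi_d$, they are exactly the MFEs. Our main examples are the following games with network effects.

\begin{definition}
An adoption game has $\tau=1$. Its initial states are called types and have positive probability. Type $s$ has two actions $(s,0)$ and $(s,1)$, which adopt technology $0$ or $1$. The next state is a success, with reward $1$, or a failure, with reward $0$. The success probability of $(s,c)$ is a nondecreasing function of the masses $(\alpha(s',c))_{s'}$ that adopt the same technology.
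\end{definition}

These games have strategic complementarities: when others move to a technology, its advantage over the other technology can only grow.

\section{Posterior Sampling Algorithm}
Algorithm \ref{alg} is the algorithm of \cite{source} in the present notation. A prior is \emph{$\kappa$-regular} if it has a density $g$ with $\sup g\le\kappa\inf g$ with respect to the uniform distribution on models. Throughout, each agent has a $\kappa$-regular prior. The priors may differ between agents and may correlate the rows. The case $\kappa=1$ is the uniform Dirichlet prior. In an adoption game it gives ordinary Beta--Bernoulli Thompson sampling at each type.

\begin{algorithm}[htbp]
\caption{Oblivious posterior sampling, run independently by each agent}\label{alg}
\begin{algorithmic}[1]
\For{episodes $k=1,2,\dots$}
\State Compute the posterior from the agent's own transitions, as if they came from one MDP.
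\State Sample a model $\theta$ from the posterior.
\State Compute an optimal policy $\pi(\theta)$ by backward induction, with ties broken by lowest index.
\State Play $\pi(\theta)$ for one episode and record the transitions.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\F_k$ be the history of all agents before episode $k$. Let $\nu_{i,k}$ be the law of the policy of agent $i$ given $\F_k$, and let $\nu_k=\frac1n\sum_i\nu_{i,k}$. The \emph{regret} after $T$ episodes is $\sum_{k\le T}\gap(\nu_k)$.

We write $\Q$ for the posterior that an agent's data would give under the uniform prior. Under $\Q$ the rows are independent Dirichlet vectors. The actual posterior is $\Q$ reweighted by $g$. Hence, for every set $D$ of models,
\begin{equation}\label{eq:kappa}
\Q(D)/\kappa\le\Prob(\theta\in D\mid\F_k)\le\kappa\,\Q(D).
\end{equation}

\section{Convergence Result}
In this section, we show that the algorithm carries out the elimination procedure, at a cost of at most one exponential per round.

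\begin{theorem}\label{thm:upper}
Consider any game as above.
\begin{enumerate}
\item[(a)] Let $n\ge A(130\tau^2\Gamma/\Delta)^2$ and $\epsilon,\delta\in(0,1)$. There is a number $B$, bounded by a universal polynomial in $S,A,\kappa,\Gamma,1/\Delta,1/\epsilon,1/\delta$, such that with probability at least $1-\delta$,
\[
\#\{k:\nu_k(\Pi_d)<1-\epsilon\}\le\exp^{(d)}(B)\qquad\text{for all }d\ge1.
\]
In particular, if the game is $d$-solvable, then almost surely $\gap(\nu_k)\to0$ and $\alpha^{\nu_k}$ converges to the equilibrium action distribution.
\item[(b)] For every $n$, almost surely, if $\nu_k$ converges to some $\nu_\infty$, then $\gap(\nu_\infty)\le60\tau^2\Gamma\sqrt{A/n}$.
\item[(c)] An adoption game with a unique MFE is $d$-solvable, where $d\le|\mathcal S_1|$ is the round at which the best response iterations from the lowest and the highest policy meet.
\end{enumerate}
\end{theorem}

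We first compare the transitions seen by an agent with the mean field model (Section \ref{sec:bias}). We then bound the harm done by a given number of misleading episodes (Section \ref{sec:single}) and iterate this bound (Section \ref{sec:iterate}). Part (c) is proved in Section \ref{sec:adoption}. Two standard martingale inequalities are used throughout the paper.

\begin{lem}\label{lem:mart}
Let $J_k\in\{0,1\}$ and $Y_k\in[0,1]$ be $\F_{k+1}$-measurable. Put $N_t=\sum_{k\le t}J_k$, $P_t=\sum_{k\le t}\Prob(J_k=1\mid\F_k)$ and $D_t=\sum_{k\le t}J_k\big(Y_k-\E[Y_k\mid\F_k,J_k=1]\big)$. For all $a,b,y>0$ and every fixed $t$,
\begin{align}
\Prob\big(|D_{t'}|>aN_{t'}+b\text{ for some }t'\big)&\le2e^{-8ab},\label{eq:conc}\\
\Prob\big(N_t\le y,\ P_t\ge4y\big)&\le e^{-y}.\label{eq:count}
\end{align}
\end{lem}
\begin{proof}
By Hoeffding's lemma, $\exp(\pm8aD_t-8a^2N_t)$ are supermartingales. So is $\exp(P_t/2-N_t)$, because $1-e^{-1}\ge1/2$. Apply the maximal inequality for nonnegative supermartingales.
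\end{proof}

\subsection{Each Agent Faces Nearly the Mean Field Model}\label{sec:bias}
Suppose that, given $\F_k$, agent $i$ visits row $e$ in episode $k$ with positive probability. Let $q_{i,k,e}$ be the law of its next state, given $\F_k$ and this visit.

\begin{lem}\label{lem:bias}
For every $\F_k$-measurable distribution $\nu$ over policies,
\[
\|q_{i,k,e}-p_e^\nu\|\le\Gamma\big(\|\nu_k-\nu\|+5\sqrt{A/n}\big).
\]
\end{lem}
\begin{proof}
We use the usual coupling with independent copies \cite{sznitman}. Condition on $\F_k$ and on the policy of agent $i$. Write a maximal coupling of $\nu_k$ and $\nu$ as a Markov kernel. Apply it independently to the policy of each agent $j\ne i$ and to a fresh draw from $\nu_{i,k}$. This gives $n$ independent policies whose average law is $\nu$. Let $n$ copies run these policies in the model $p^\nu$, from the initial states of the agents.

Call $j\neq i$ \emph{coupled} as long as it has the same policy and the same states as its copy, and regard $i$ as uncoupled. We couple the move of each coupled agent maximally with that of its copy, independently over agents. The copies are independent. Their empirical action distribution at step $h$ therefore has mean $\alpha_h^\nu$ and expected error at most $\sqrt{A/n}$.

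Let $f_h$ be the expected fraction of uncoupled agents at step $h$. For every agent $j$,
\[
\E\|\alpha_{-j,h}-\alpha_h^\nu\|\le y_h:=2f_h+\sqrt{A/n}+2/n.
\]
Thus $f_{h+1}\le f_h+\Lambda y_h/2$, which gives $y_{h+1}\le(1+\Lambda)y_h$. Also $f_1\le\|\nu_k-\nu\|/2+1/n$. For a row $e$ of step $h$, it follows that
\[
\E\|p_e(\alpha_{-i,h})-p_e^\nu\|\le(1+\Lambda)^\tau\big(\|\nu_k-\nu\|+5\sqrt{A/n}\big).
\]
If the policy of $i$ reaches $e$, conditioning on the visit multiplies this bound by at most $\lambda^{-\tau}$. Averaging over such policies proves the lemma.
\end{proof}

\subsection{Misleading Episodes Cost at Most One Exponential}\label{sec:single}
Fix $\zeta\in(0,1)$. Let $\K=\prod_e\K(e)$, where each $\K(e)$ is a nonempty compact convex subset of the convex hull of the vectors $p_e(\alpha)$. Episode $k$ is \emph{misleading} for agent $i$ if some $q_{i,k,e}$ is at distance more than $\zeta$ from $\K(e)$. A policy $\pi$ is \emph{acceptable} if $V_q^*-V_q^\pi\le12\tau^2\zeta$ for some $q\in\K$.

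\begin{lem}\label{lem:single}
Let $\eta,\delta'\in(0,1)$. There are an event $\Omega_i$ of probability at least $1-\delta'$ and a number $B_0$, polynomial in $S,A,\kappa,\Gamma,1/\zeta,1/\eta,1/\delta'$, with the following property. For every $\K$ and every $C\ge0$ there is a random variable $X_i$ with $\E X_i\le e^{B_0(C+1)}$. On $\Omega_i$, if at most $C$ episodes are misleading for $i$, then there are at most $X_i$ episodes in which $\nu_{i,k}$ gives mass more than $\eta$ to unacceptable policies.
\end{lem}
\begin{proof}
Put $b=\frac{S^2}{4\zeta}\log(2S^2A/\delta')$. Let $\Omega_i$ be the event that, at all times, each row with $N\ge1$ visits has an empirical next-state distribution $\hat p_e$ within $\zeta/2+b/N$ of the average of $q_{i,k,e}$ over those visits. Apply \eqref{eq:conc} to each row and next state, with parameters $\zeta/(2S)$ and $b/S$. This gives $\Prob(\Omega_i)\ge1-\delta'$. Define
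\[
M=\Big\lceil\frac{4C+2b}{\zeta}+\Big(\frac{6\kappa S^2A}{\zeta\eta}\Big)^2\Big\rceil,\qquad
\beta=\Big(\frac{\zeta}{4S}\Big)^{SA(M+S)},\qquad
\omega=\frac{\lambda^\tau\beta\eta}{4\kappa^2}.
\]
Let $U_k$ be the set of rows with fewer than $M$ visits before episode $k$. Let $X_i$ be the number of episodes in which the conditional probability of visiting $U_k$ is at least $\omega$. Such visits occur at most $SAM$ times in total. Hence $\E X_i\le SAM/\omega$, which has the required form.

Now assume that $\Omega_i$ holds and that at most $C$ episodes are misleading. Fix $k$ and write $U=U_k$.

\emph{Rows outside $U$.} For $e\notin U$, convexity shows that $\hat p_e$ is within $3\zeta/2+(2C+b)/M\le2\zeta$ of $\K(e)$. The mean and variance of a Dirichlet vector give $\E_\Q\|\theta_e-\hat p_e\|\le2S/M+\sqrt{S/M}\le3S/\sqrt M$. By Markov's inequality, except with $\Q$-probability $\eta/(2\kappa)$,
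\begin{equation}\label{eq:near}
\theta_e\text{ is within }3\zeta\text{ of }\K(e)\text{ for every }e\notin U.
\end{equation}

\emph{Rows in $U$.} Let $D$ be the event that $\theta_e$ is within $\zeta$ of $\K(e)$ for every $e\in U$. We claim that $\Q(D)\ge\beta$. Fix $q^0\in\K(e)$ and let $u$ be the uniform vector. As $x$ ranges over the simplex, the vectors $(1-\zeta/2)q^0+\zeta(u+x)/4$ are within $\zeta$ of $q^0$. They fill a set of uniform measure at least $(\zeta/4)^S$, and their entries are at least $\zeta/(4S)$. The posterior density is at least the likelihood, which is at least $(\zeta/(4S))^M$ on this set. Multiplying over rows proves the claim.

\emph{Comparison.} Draw $\theta\sim\Q$. Obtain $\tilde\theta$ by redrawing the rows in $U$ conditionally on $D$, so that $\tilde\theta$ has law $\Q(\cdot\mid D)$. Put $\pi=\pi(\theta)$ and $\tilde\pi=\pi(\tilde\theta)$. Suppose that \eqref{eq:near} holds and that neither policy reaches $U$. Choose $q\in\K$ within $3\zeta$ of $\tilde\theta$ in every row, and let $z=3\tau^2\zeta$. By \eqref{eq:sim}, the values under $\tilde\theta$ and $q$ differ by at most $z$ for all policies. The values under $\theta$ and $q$ differ by at most $z$ for $\pi$ and $\tilde\pi$. Therefore
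\[
V_q^\pi\ge V_\theta^\pi-z\ge V_\theta^{\tilde\pi}-z\ge V_q^{\tilde\pi}-2z\ge V^*_{\tilde\theta}-3z\ge V_q^*-4z,
\]
so $\pi$ is acceptable. If $W$ is the set of models whose chosen policy reaches $U$, we have shown that
\[
\Q(\pi(\theta)\text{ is unacceptable})\le\frac{\eta}{2\kappa}+\Q(W)+\Q(W\mid D)\le\frac\eta{2\kappa}+\frac{2\Q(W)}\beta.
\]
Suppose that $\nu_{i,k}$ gives mass more than $\eta$ to unacceptable policies. Then \eqref{eq:kappa} gives $\Q(W)\ge\beta\eta/(4\kappa)$. By \eqref{eq:kappa} again, the agent visits $U$ with conditional probability at least $\omega$. So the episode is counted by $X_i$.
\end{proof}

\subsection{Eliminated Policies Disappear Round by Round}\label{sec:iterate}
\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
Take $\zeta=\Delta/(13\tau^2)$, $\eta=\min\{\epsilon/3,\zeta/(12\Gamma)\}$ and $\delta'=\eta\delta/2$. Every policy that is acceptable for $\K_j$ lies in $\Pi_{j+1}$.

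Call episode $k$ \emph{$j$-bad} if $\nu_k(\Pi_j)<1-3\eta$. If it is not $j$-bad, then $\nu_k$ is within $6\eta$ of a distribution on $\Pi_j$. By Lemma \ref{lem:bias} and the bound on $n$, the episode is then not misleading for any agent with respect to $\K_j$.

Define $C_0=0$ and $C_{j+1}=2^{j+2}e^{B_0(C_j+1)}/(\eta\delta)$. Let $X_i^j$ be given by Lemma \ref{lem:single} for $\K_j$ and $C_j$. By Markov's inequality, with probability at least $1-\delta$, the event $\Omega_i$ fails for at most $\eta n$ agents and $\sum_iX_i^j\le\eta nC_{j+1}$ for all $j\ge0$.

On this event we show by induction that at most $C_j$ episodes are $j$-bad. No episode is $0$-bad. In a $(j+1)$-bad episode, at least $\eta n$ agents satisfy both $\Omega_i$ and $\nu_{i,k}(\Pi_{j+1})<1-\eta$. By the induction hypothesis and Lemma \ref{lem:single}, agent $i$ does so at most $X_i^j$ times. Hence at most $C_{j+1}$ episodes are $(j+1)$-bad.

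Put $B=2(B_0+\log(4/(\eta\delta))+3)$ and $z_j=B(C_j+j+1)\ge6$. Then $C_{j+1}\le e^{z_j/2}$, so $z_{j+1}\le z_j(e^{z_j/2}+z_j)\le e^{z_j}$. Thus $C_d\le z_d\le\exp^{(d)}(B)$. Since $\epsilon$ and $\delta$ are arbitrary, $\nu_k(\Pi_d)\to1$ almost surely. The last assertion follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
We may assume that $5\Gamma\sqrt{A/n}<1$, since $\gap\le\tau$. Apply Lemma \ref{lem:single} to $\K=\{p^\nu\}$ for all rational $\nu,\zeta,\eta,\delta'$ and all integers $C$. Almost surely, whenever only finitely many episodes are misleading, the mass of unacceptable policies tends to zero. If $\nu_k\to\nu_\infty$, Lemma \ref{lem:bias} shows that this applies whenever $\Gamma(\|\nu_\infty-\nu\|+5\sqrt{A/n})<\zeta<1$. So $\nu_\infty$ is supported on policies that lose at most $12\tau^2\zeta$ in $p^\nu$. Let $\nu\to\nu_\infty$ and $\zeta\to5\Gamma\sqrt{A/n}$.
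\end{proof}

\subsection{Adoption Games with a Unique MFE are Solvable}\label{sec:adoption}
\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
We use the extremal iteration of \cite{milgrom}. Identify policies with vectors in $\{0,1\}^{\mathcal S_1}$. Start from $\underline\pi_0=0$ and $\overline\pi_0=1$. Let $\underline\pi_{j+1}$ be the lowest best response to $\underline\pi_j$, and let $\overline\pi_{j+1}$ be the highest best response to $\overline\pi_j$.

Suppose that $\Pi_j$ is the order interval $[\underline\pi_j,\overline\pi_j]$. Among distributions on $\Pi_j$, the policy $\overline\pi_j$ maximizes every success probability of technology $1$ and minimizes every success probability of technology $0$. So action $1$ is optimal at $s$ for some model in $\K_j$ exactly when $\overline\pi_{j+1}(s)=1$. Symmetrically, action $0$ is optimal for some model exactly when $\underline\pi_{j+1}(s)=0$. Since $\K_j$ is a product, $\Pi_{j+1}=[\underline\pi_{j+1},\overline\pi_{j+1}]$.

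Both sequences are monotone, so each stops at an MFE within $|\mathcal S_1|$ rounds. By uniqueness they meet.
\end{proof}

\section{Lower Bound and Non-Convergence Results}
In this section, we show that the tower in Theorem \ref{thm:upper} is necessary. A \emph{perturbation} of an adoption game changes each success probability by a Lipschitz function of $\alpha$ of absolute value at most $1/200$. The zero function is allowed.

\begin{theorem}\label{thm:lower}
Fix $\kappa\ge1$ and an integer $L\ge4$. For every $d\ge2$ and $\delta\in(0,1)$ there are an adoption game and integers $n_0$ and
\[
T\ \ge\ \exp^{(\lfloor d(L-2)/(L-1)\rfloor)}(1)
\]
with the following properties.
\begin{enumerate}
\item[(a)] The game is $d$-solvable and has at most $3Ld$ types. Its success probabilities lie in $[1/8,5/8]$. When the population follows any one policy, the two success probabilities of each type differ by at least $1/8$. The numbers $n_0$, $\Gamma$ and $1/\Delta$ are bounded by a polynomial in $d/\delta$ that depends only on $L$ and $\kappa$.
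\item[(b)] For every $n\ge n_0$, all $\kappa$-regular priors and every perturbation of the game, with probability at least $1-\delta$,
\[
\gap(\nu_k)\ge1/20\qquad\text{for all }\sqrt T<k\le T.
\]
\end{enumerate}
\end{theorem}

For fixed $L,\kappa,\epsilon,\delta$, Theorem \ref{thm:upper} bounds the number of bad episodes in these games by $\exp^{(d)}(\operatorname{poly}(d))$, a tower of height $d+o(d)$. Since $L$ is arbitrary, one exponential per round is the exact worst-case cost. Theorem \ref{thm:lower} also shows that a regret bound $f\cdot T^{1-c}$ with fixed $c>0$ is impossible for solvable games, if $f$ is to be an elementary function of $n$ and the parameters of the game.

\begin{theorem}\label{thm:cycle}
For every $\kappa\ge1$ and $\delta\in(0,1)$ there are an adoption game with $20$ types and an integer $n_0$ with the following property. For every $n\ge n_0$, all $\kappa$-regular priors and every perturbation of the game, with probability at least $1-\delta$, the action distribution $\alpha^{\nu_k}$ does not converge and
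\[
\limsup_{T\to\infty}\frac1T\sum_{k\le T}\gap(\nu_k)\ge\frac1{20}.
\]
\end{theorem}

Both results rest on one trap. Suppose that an agent has seen one action succeed at rate $3/8$ and the other at rate $4/8$, each in at least $y$ trials. It will not retry the first action for $e^{\Omega(y)}$ episodes, even if that action now succeeds at rate $5/8$. Three successive changes of the payoffs lead an agent into this trap, with $y$ proportional to the elapsed time. In our games, the three changes occur when three other groups of types escape from their own traps.

We define the games together with a schedule for the play and a schedule for the payoffs (Section \ref{sec:games}). We then show that each schedule enforces the other (Sections \ref{sec:pay} and \ref{sec:play}), and conclude in Section \ref{sec:end}.

\subsection{Construction of the Games}\label{sec:games}
Fix $L\ge4$ and $m\ge L+2$. Put
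\[
\xi=\frac1{100},\qquad\eta=\frac1{40\kappa},\qquad K=\lceil K_0\log(m/\delta)\rceil,\qquad Z=64^K.
\]
The constant $K_0$ depends only on $L$ and $\kappa$, and is taken large enough for the numerical inequalities below. Define times
\[
v_j=Z^{16^j},\quad w_j=v_j^2\quad(1\le j\le L),\qquad\quad
v_{l+L}=2^{\sqrt{v_{l+1}}},\quad w_{l+L}=2^{w_{l+1}^3}\quad(l\ge1).
\]
They are powers of $4$, and they satisfy
\begin{equation}\label{eq:sep}
v_j\le w_j,\qquad w_j^8\le v_{j+1}\qquad(j\ge1).
\end{equation}
Indeed, the second inequality is an equality for $j<L$, and it holds for $j=L$ when $K_0$ is large. It then follows by induction from $v_{l+L+1}\ge2^{w_{l+1}^4}\ge w_{l+L}^8$. We set $v_j=0$ for $j\le0$.

\emph{Types.} There are $L+m$ \emph{units}, namely \emph{timers} $1,\dots,L$ and \emph{cells} $1,\dots,m$. A unit $u$ consists of two types $u^0,u^1$, each of probability $\rho_u$. For timer $j$ we take $\rho_u=1/(Zv_j)$, and for cell $m$ we take $\rho_u=1/4$. The other cells share the remaining mass equally. Thus $\rho_u\ge1/Z$ for all cells, and the smallest probability is $\rho_{\min}=1/(Zv_L)$. At type $u^c$, we call technology $c$ the \emph{plus} action and technology $1-c$ the \emph{minus} action.

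\emph{Readings.} Let $\varphi$ equal $0$ on $(-\infty,4\eta]$, equal $1$ on $[8\eta,\infty)$, and be linear in between. For a technology $c$ and a unit $u$, define the readings
\[
H^c(u)=\varphi\Big(\frac{\alpha(u^{1-c},c)}{\rho_u}\Big),\qquad
I^c(u)=1-\varphi\Big(1-\frac{\alpha(u^c,c)}{\rho_u}\Big).
\]
The first detects that the unit uses minus, and the second detects that it does not. Both are nondecreasing in the masses on technology $c$, which is the reason for having two types per unit. We now omit the superscript. The success probability of an action is always computed from the readings of its own technology.

For $1\le j\le m$, \emph{signal} $j$ is the pair
\[
H_j=\max\{H(\text{cell }j),H(\text{timer }j)\},\qquad I_j=\min\{I(\text{cell }j),I(\text{timer }j)\},
\]
where the timer terms are omitted if $j>L$. Indices of cells and signals are read modulo $m$.

\emph{Payoffs.} For $1\le l\le m$, put
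\[
R_l=\max\big\{H(\text{timer }\min\{l,L\}),\ H_l,\ I_{l+2}\big\}.
\]
\emph{Rule $l$} gives the actions of cell $l+L$ the success probabilities
\begin{equation}\label{eq:rule}
\mu(+)=\frac{1+2\max\{R_l,H_{l+1}\}+2R_l}{8},\qquad
\mu(-)=\frac{2+2\max\{R_l,I_{l+1}\}}{8}.
\end{equation}
The \emph{ring game} uses rules $1,\dots,m$. The \emph{chain game} uses only rules $1,\dots,m-L$. A unit without a rule has $\mu(+)=5/8$ and $\mu(-)=4/8$, which are also the values of \eqref{eq:rule} when $R_l=1$. All formulas are nondecreasing in the readings, so both games are adoption games. They have $\Lambda=O(\kappa/\rho_{\min})$. We take $n_0=1+\lceil700/(\rho_{\min}\eta^2)\rceil$.

\emph{Schedules.} The \emph{activations} are the integers $l\ge1$ in the ring game and the integers $1\le l\le m-L$ in the chain game. Activation $l$ belongs to cell $l+L$. A unit is \emph{holding} in episode $k$ if $\nu_k$ plays minus with probability at least $10\eta$ at both of its types. It is \emph{idle} if both probabilities are at most $2\eta$. The \emph{play schedule} requires the following.
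\begin{itemize}
\item Timer $j$ is holding for $k\le v_j$ and idle for $k>w_j$.
\item A cell is holding on $(v_{l+2},v_{l+L}]$ for each of its activations $l$. It is idle at every $k>v_1$ that lies in none of the corresponding intervals $(v_l,w_{l+L}]$.
\end{itemize}
The \emph{payoff schedule} of a unit is the following table, in which $l$ ranges over the activations of the unit, if it has any.
\begin{center}
\begin{tabular}{c|ccccc|c}
$k$&$(v_l,w_l]$&$(w_l,v_{l+1}]$&$(v_{l+1},w_{l+1}]$&$(w_{l+1},v_{l+2}]$&$(v_{l+2},w_{l+2}]$&otherwise\\\hline
$8\mu(+)$&$[3,5]$&$3$&$[1,3]$&$1$&$[1,5]$&$5$\\
$8\mu(-)$&$[2,4]$&$2$&$[2,4]$&$4$&$4$&$4$
\end{tabular}
\end{center}

\subsection{Scheduled Play Produces the Scheduled Payoffs}\label{sec:pay}
\begin{lem}\label{lem:pay}
Consider a perturbation of either game, with $n\ge n_0$. Suppose that the play schedule holds in episode $k$. Then the success probabilities of every agent, given $\F_k$, are within $\xi$ of the payoff schedule. Those of the model $p^{\nu_k}$ are within $1/200$ of it.
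\end{lem}
\begin{proof}
First ignore the perturbation and assume that the readings are \emph{correct}. This means that $(H,I)=(1,0)$ for holding units and $(H,I)=(0,1)$ for idle units. The play schedule then gives two facts for each integer $j\ge1$. In the chain game we only use $j\le m$ and $j'=j$.
\begin{enumerate}
\item[(i)] Signal $j$ equals $(1,0)$ if $k\in(v_{j-L+2},v_j]$.
\item[(ii)] If $k>v_1$, signal $j$ equals $(0,1)$ unless $k\in(v_{j'-L},w_{j'}]$ for some $j'\ge1$ with $j'\equiv j\pmod m$.
\end{enumerate}

Consider rule $l_0$ and an activation $l\equiv l_0$. Recall that $L\ge4$ and $m\ge L+2$. On $(w_l,v_{l+2}]$, timer $\min\{l_0,L\}$ is idle, signal $l$ is $(0,1)$ by (ii), and signal $l+2$ is $(1,0)$ by (i). So $R_{l_0}=0$ there. Signal $l+1$ is $(1,0)$ on $(v_l,v_{l+1}]$ and $(0,1)$ on $(w_{l+1},w_{l+2}]$. Substitution in \eqref{eq:rule} gives the first five columns of the table.

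For the last column, let $k$ lie outside $(v_l,w_{l+2}]$ for all activations $l\equiv l_0$. We show that $R_{l_0}=1$. If $k\le v_{\min\{l_0,L\}}$, the timer term equals $1$. Otherwise, by (ii), either $I_{l_0+2}=1$ and we are done, or $k\in(v_{l+2-L},w_{l+2}]$ for some $l\equiv l_0$ with $l\ge-1$. If $l\le0$, then $l_0\ge m-1\ge L$ and $k\le w_2\le v_L$, which we have excluded. So $l$ is an activation, and therefore $k\in(v_{l+2-L},v_l]$. Now (i) gives $H_{l_0}=1$.

At $\alpha^{\nu_k}$ all readings are correct, which proves the last assertion. For agent $i$, a reading is correct if its normalized mass $\alpha_{-i,1}(s,c)/\rho(s)$ is within $2\eta$ of its value at $\alpha^{\nu_k}$. Given $\F_k$, the normalized mass has bias at most $1/n\le\eta$ and variance at most $1/((n-1)\rho_{\min})$. It is independent of the type and action of $i$. Each formula in \eqref{eq:rule} uses at most seven readings. By Chebyshev's inequality they are all correct with probability at least $99/100$. The formulas have range at most $1/2$, so errors in the readings contribute at most $1/200$. The perturbation contributes at most another $1/200$.
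\end{proof}

\subsection{Scheduled Payoffs Produce the Scheduled Play}\label{sec:play}
Fix an agent and a type, and write $\rho$ for the probability of this type. For $\sigma\in\{+,-\}$, let $x_k(\sigma)$ be the probability, given $\F_k$, that the sampled policy chooses $\sigma$ at this type. The agent then \emph{pulls} $\sigma$, that is, has this type and plays $\sigma$, with conditional probability $\rho x_k(\sigma)$.

\begin{lem}\label{lem:play}
Suppose that in every episode the agent's success probabilities at this type, given $\F_k$, are within $\xi$ of the payoff schedule. Then, with probability at least $1-10e^{-2\xi^2K}$, the following hold for all $k$.
\begin{itemize}
\item If the unit is scheduled to be idle, then $x_k(-)\le\eta$.
\item If it is scheduled to be holding, then $x_k(-)\ge20\eta$ for a timer and $x_k(-)\ge1-\eta$ for a cell.
\end{itemize}
\end{lem}
\begin{proof}
Let $N_k(\sigma)$ be the number of pulls of $\sigma$ before episode $k$. Let $\hat\mu_k(\sigma)$ be their empirical success rate, and let $\bar\mu_k(\sigma)$ be the average of their conditional success probabilities. Apply \eqref{eq:conc} with $a=\xi/2$ and $b=\xi K/2$. Except with probability $4e^{-2\xi^2K}$, we have $|\hat\mu_k(\sigma)-\bar\mu_k(\sigma)|\le\xi$ whenever $N_k(\sigma)\ge K$. We work on this event, and first record three facts.

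Under $\Q$, the sample $\theta_\sigma$ for an action with $N$ pulls is the $(N\hat\mu+1)$-th smallest of $N+1$ independent uniform variables. By Hoeffding's inequality, each of the events $\theta_\sigma>\hat\mu+\xi$ and $\theta_\sigma<\hat\mu-\xi$ has probability at most $e^{-2\xi^2N}$. Together with \eqref{eq:kappa}, this gives the first fact. We write $\sigma'$ for the action other than $\sigma$.

\emph{Fact 1. If both actions have at least $M\ge K$ pulls and $\bar\mu_k(\sigma)\ge\bar\mu_k(\sigma')+5\xi$, then $x_k(\sigma')\le2\kappa e^{-2\xi^2M}\le\eta$.}

\emph{Fact 2. Except with probability $4e^{-K}$, for every integer $M\ge K$, both actions are pulled at least $M$ times in the first $\lceil e^{3M}/\rho\rceil$ episodes.}

To see this, let $N_k(\sigma)<M$. Then $\Q(\theta_\sigma>7/8)\ge8^{-M}$. Also $\Q(\theta_{\sigma'}<7/8)\ge2^{-K}$. This follows from the order statistic description if $N_k(\sigma')<K$, and from $\hat\mu_k(\sigma')\le5/8+2\xi$ otherwise. So $x_k(\sigma)\ge16^{-M}/\kappa$. If $\sigma$ has fewer than $M$ pulls at the stated time, its conditional pull probabilities sum to at least $e^{3M}16^{-M}/\kappa\ge4M$. By \eqref{eq:count} this has probability at most $e^{-M}$. Sum over $M$ and $\sigma$.

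\emph{Fact 3. Fix $\sigma$ and an even $t$, and put $y=\rho t/16$. Except with probability $2e^{-y}$, the following holds. If $x_k(\sigma)\ge1/2$ for every $k\in(t/2,t]$ with $N_k(\sigma')\ge y$, then $\sigma$ is pulled at least $y$ times in the first $t$ episodes.}

Indeed, by \eqref{eq:count} the type occurs more than $2y$ times in the first $t/2$ episodes, except with probability $e^{-2y}$. If $\sigma$ has fewer than $y$ pulls by time $t$, then $N_k(\sigma')\ge y$ throughout $(t/2,t]$. The conditional pull probabilities of $\sigma$ then sum to at least $\rho t/4=4y$, and \eqref{eq:count} applies again.

We also use the following observation. If all but a fraction $1/100$ of the pulls of an action have success probability at most $\mu+\xi$, then $\bar\mu\le\mu+2\xi$. The same holds for lower bounds. Finally, the table gives $2/8-\xi\le\bar\mu_k(-)\le4/8+\xi$ at all times.

\emph{Timers.} Except with probability $1/Z$, the agent does not have the given type of timer $j$ in the first $v_j$ episodes. Then $x_k(-)\ge1/(2\kappa)=20\eta$ for $k\le v_j$, by symmetry and \eqref{eq:kappa}. By Fact 2, both actions have $K$ pulls by time $Z^2v_j\le w_j$. Fact 1 gives $x_k(-)\le\eta$ afterwards.

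\emph{Cells.} By Fact 2, both actions have $K$ pulls by time $Z^2\le v_1$. Fact 1 gives $x_k(-)\le\eta$ from then until the first activation starts. Now let $l$ be an activation of the cell. We assume that $\bar\mu(+)\ge5/8-2\xi$ after the first $v_l$ episodes. This is true for the first activation, and Step 4 proves it for the next one.

\emph{Step 1: many observations of plus at rate $3/8$.} Let $t=v_{l+1}$ and $y=\rho t/16$. By \eqref{eq:sep}, $y\ge100w_l$. For $k\in(t/2,t]$, the table gives $\bar\mu_k(+)\ge3/8-\xi$. If moreover $N_k(-)\ge y$, then $\bar\mu_k(-)\le2/8+2\xi$. By Facts 1 and 3, plus is pulled at least $y$ times by time $t$. At most $w_l$ of its pulls occur by time $w_l$, so
\begin{equation}\label{eq:stale}
\bar\mu_k(+)\le3/8+2\xi\qquad\text{for }v_{l+1}<k\le v_{l+2}.
\end{equation}

\emph{Step 2: the agent is forced to minus.} Let $t'=w_{l+1}^2<v_{l+2}$ and $y'=\rho t'/16$. Then $y'\ge\max\{y,100w_{l+1}\}$. For $k\le t'$ with $N_k(+)\ge y'$, we have $\bar\mu_k(+)\le1/8+2\xi$, while $\bar\mu_k(-)\ge2/8-\xi$. By Facts 1 and 3, minus is pulled at least $y'$ times by time $t'$. Hence
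\begin{equation}\label{eq:fresh}
\bar\mu_k(-)\ge4/8-2\xi\qquad\text{for }t'<k\le v_{l+L}.
\end{equation}

\emph{Step 3: the agent is trapped.} Let $k\in(t',v_{l+L}]$, and suppose that plus has not been pulled in $(t',k)$. Then $\bar\mu_k(+)=\bar\mu_{t'+1}(+)$. By \eqref{eq:stale}, \eqref{eq:fresh} and Fact 1,
\[
x_k(+)\le\epsilon_l:=2\kappa e^{-2\xi^2y}\le\eta.
\]
The probability that plus is pulled in some episode $k\le v_{l+L}$ with $x_k(+)\le\epsilon_l$ is at most $v_{l+L}\epsilon_l$. Since $v_{l+L}=2^{\sqrt t}$ and $y\ge t/(16Z)\ge t^{3/4}$, this is at most $e^{-\sqrt t}$. Outside that event, plus is never pulled in $(t',v_{l+L}]$, and $x_k(-)\ge1-\eta$ throughout this interval. The interval contains $(v_{l+2},v_{l+L}]$.

\emph{Step 4: the agent escapes.} By Step 3, plus has at most $t'$ pulls by time $v_{l+L}\ge w_{l+2}$. By Fact 2, it has at least $100t'$ pulls by time $\lceil Ze^{300t'}\rceil\le w_{l+L}$. The next activation, if any, starts after time $v_{l+m}>w_{l+L}$. Until then, every new pull of plus has success probability at least $5/8-\xi$. So $\bar\mu(+)\ge5/8-2\xi$ from time $w_{l+L}$ until the next activation starts. Fact 1 gives $x_k(-)\le\eta$ in this period.

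Steps 1--3 fail with probability at most $5e^{-\sqrt{v_{l+1}}}$. The total failure probability is at most
\[
4e^{-2\xi^2K}+4e^{-K}+1/Z+5\sum_{l\ge1}e^{-\sqrt{v_{l+1}}}\le10e^{-2\xi^2K}.\qedhere
\]
\end{proof}

\subsection{The Population Follows the Schedules Forever}\label{sec:end}
\begin{lem}\label{lem:pop}
Consider a perturbation of either game, with $n\ge n_0$. With probability at least $1-\delta$, the play schedule holds in every episode, and for every activation $l$ of cell $m$,
\[
\gap(\nu_k)\ge1/20\qquad\text{for }\sqrt{v_{l+L}}<k\le v_{l+L}.
\]
\end{lem}
\begin{proof}
Let $k^*$ be the first episode in which the play schedule fails. The event $\{k^*\le k\}$ belongs to $\F_k$. Define an auxiliary process that agrees with the true one before episode $k^*$. From episode $k^*$ on, it uses the lower endpoints of the payoff schedule as success probabilities. The two processes have the same $k^*$.

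By Lemma \ref{lem:pay}, the auxiliary process always satisfies the hypothesis of Lemma \ref{lem:play}. There are at most $4m$ types. By Markov's inequality, except with probability $40me^{-2\xi^2K}/\eta\le\delta$, the conclusion of Lemma \ref{lem:play} holds at each type for all but $\eta n$ agents. No independence between agents is needed for this.

On this event, $\nu_k$ plays minus with probability at most $2\eta$ at units scheduled to be idle. It does so with probability at least $20\eta(1-\eta)\ge10\eta$ at timers scheduled to be holding, and at least $(1-\eta)^2\ge0.95$ at cells scheduled to be holding. Thus $k^*=\infty$, and the two processes coincide.

By \eqref{eq:sep}, the episodes in the statement lie in $(w_{l+2},v_{l+L}]$. There, cell $m$ is scheduled to be holding and its payoffs are in the last column of the table. By Lemma \ref{lem:pay}, plus is better than minus by at least $1/8-1/100$ in $p^{\nu_k}$. The cell has total probability $1/2$, so $\gap(\nu_k)\ge0.5\cdot0.95\cdot0.115>1/20$.
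\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the chain game with $m=2+d(L-2)\ge L+2$, and let $T=v_m$. Part (b) is Lemma \ref{lem:pop} with $l=m-L$. For $z_j=v_j^{1/4}$ and $j\ge2$, we have $z_{j+L-1}=2^{z_j^2/4}\ge e^{z_j}$. Iterating this $\lfloor(m-2)/(L-1)\rfloor$ times from $j=2$ gives the bound on $T$.

For (a), all policies in $\Pi_1$ choose plus at the timers and at cells $1,\dots,L$. If the timers and cell $l+2$ play plus, then $I_{l+2}=1$ and $R_l=1$, so cell $l+L$ has success probabilities $5/8$ and $4/8$. By induction, all policies in $\Pi_j$ choose plus at cells $1,\dots,2+j(L-2)$, for $1\le j\le d$. So the game is $d$-solvable. It has $2(m+L)\le3Ld$ types.

When the population follows one policy, all readings are $0$ or $1$. Then $8\mu(+)$ is odd and $8\mu(-)$ is even, which gives the gap of $1/8$. By Section \ref{sec:adoption}, the endpoints of the intervals that form $\K_j$ are attained at such populations. We may therefore take $\Delta=\rho_{\min}/8$. Finally, $1/\rho_{\min}=Z^{16^L+1}$ is polynomial in $d/\delta$, and hence so are $n_0$, $\Gamma$ and $1/\Delta$.
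\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
Take the ring game with $L=4$ and $m=6$, which has $20$ types. Cell $m$ has infinitely many activations. On the event of Lemma \ref{lem:pop} it is holding infinitely often and idle infinitely often, so $\alpha^{\nu_k}$ does not converge. Taking $T=v_{6j}$ with $j\to\infty$ gives the bound on the average gap.
\end{proof}

\section{Conclusion}
We have studied oblivious posterior sampling in action coupled mean field games with unknown transitions. In games solvable in $d$ rounds of elimination, a large population converges to the MFE almost surely. The worst-case number of episodes spent away from equilibrium is a tower of exponentials, with asymptotically one level per round. Strategic complementarities do not shorten the tower, and by themselves they do not ensure convergence. The cause is that an agent keeps full confidence in data produced by a population that has since changed.

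Our lower bound concerns the worst case, and its constants are large. It remains open whether the algorithm converges in congestion games, whose equilibria are typically mixed and lie outside the solvable class.

\begin{thebibliography}{99}
\bibitem{source} M. Agarwal, V. Aggarwal, A. Ghosh, and N. Tiwari, ``Reinforcement learning for mean field game,'' arXiv:1905.13357, 2019.
\bibitem{osband} I. Osband, D. Russo, and B. Van Roy, ``(More) efficient reinforcement learning via posterior sampling,'' in \emph{NeurIPS}, 2013.
\bibitem{aj} S. Adlakha and R. Johari, ``Mean field equilibrium in dynamic games with complementarities,'' arXiv:1011.5677, 2010.
\bibitem{guo} X. Guo, A. Hu, R. Xu, and J. Zhang, ``Learning mean-field games,'' in \emph{NeurIPS}, 2019.
\bibitem{yardim1} B. Yardim, S. Cayci, M. Geist, and N. He, ``Policy mirror ascent for efficient and independent learning in mean field games,'' in \emph{ICML}, 2023.
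\bibitem{yardim2} B. Yardim, S. Cayci, and N. He, ``A variational inequality approach to independent learning in static mean-field games,'' arXiv:2502.00915, 2025.
\bibitem{lee} K. Lee, D. Rengarajan, D. Kalathil, and S. Shakkottai, ``Reinforcement learning for mean field games with strategic complementarities,'' in \emph{AISTATS}, 2021.
\bibitem{yongacoglu} B. Yongacoglu, G. Arslan, and S. Y\"uksel, ``Mean-field games with finitely many players: Independent learning and subjectivity,'' arXiv:2209.05703, 2022.
\bibitem{xiong} Y. Xiong, N. Chen, and X. Gao, ``Is Thompson sampling susceptible to algorithmic collusion?'' arXiv:2405.17463, 2024.
\bibitem{abe} K. Abe, K. Ariu, and P.-A. Wang, ``Thompson sampling for learning in zero-sum games,'' arXiv:2610.18899, 2026.
\bibitem{cohen} A. Cohen, R. He, and Y. Wang, ``Thompson sampling algorithm for stochastic games,'' arXiv:2601.20973, 2026.
\bibitem{odonoghue} B. O'Donoghue, T. Lattimore, and I. Osband, ``Matrix games with bandit feedback,'' in \emph{UAI}, 2021.
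\bibitem{wu} J. Wu, H. Xu, and F. Yao, ``Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms,'' in \emph{COLT}, 2022.
\bibitem{anagnostides} I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, ``(Doubly) exponential lower bounds for follow the regularized leader in potential games,'' in \emph{ICML}, 2026.
\bibitem{friedman} E. J. Friedman and S. Shenker, ``Learning and implementation on the Internet,'' working paper, Rutgers University, 1998.
\bibitem{esponda} I. Esponda and D. Pouzo, ``Berk--Nash equilibrium: A framework for modeling agents with misspecified models,'' \emph{Econometrica}, vol. 84, pp. 1093--1130, 2016.
\bibitem{frick} M. Frick, R. Iijima, and Y. Ishii, ``Belief convergence under misspecified learning: A martingale approach,'' \emph{Review of Economic Studies}, vol. 90, 2023.
\bibitem{goyal} S. Agrawal and N. Goyal, ``Further optimal regret bounds for Thompson sampling,'' in \emph{AISTATS}, 2013.
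\bibitem{jun} K.-S. Jun, L. Li, Y. Ma, and X. Zhu, ``Adversarial attacks on stochastic bandits,'' in \emph{NeurIPS}, 2018.
\bibitem{xu} Y. Xu, B. Kumar, and J. Abernethy, ``Observation-free attacks on stochastic bandits,'' in \emph{NeurIPS}, 2021.
\bibitem{sznitman} A.-S. Sznitman, ``Topics in propagation of chaos,'' in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Springer, 1991.
\bibitem{milgrom} P. Milgrom and J. Roberts, ``Rationalizability, learning, and equilibrium in games with strategic complementarities,'' \emph{Econometrica}, vol. 58, pp. 1255--1277, 1990.
\end{thebibliography}

\end{document}
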